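\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\title{Heilbronn's Problem in High Dimension:\\
Bounds for Every Convex Body and $n\le e^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Heilbronn's problem for $n$ points in a convex body in $\R^d$, where
$d<n\le e^d$, with constants independent of the dimension. We prove that any
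$n$ points in a body of unit volume span a simplex of volume at most
$\bigl(C/\sqrt{1+\log(n/d)}\bigr)^d$. The proof rests on a covering theorem for
convex bodies by ellipsoids. For convex hulls of $k$ of the points, with
$k-d\ge1+\log(n/d)$, we determine the $d$-th root of the optimum in the best and
in the worst domain up to absolute constants. To that precision the simplex is
best, the ball and the cube are worst, and their ratio is
$\sqrt{d/(1+\log(n/d))}$. For the original case $k=d+1$ our bounds match when
$n=O(d)$. There, in every convex body, the optimum is within a factor $e^{O(d)}$
of the volume of the largest inscribed simplex.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In Heilbronn's problem one chooses $n$ points in a convex body $K\subset\R^d$
so that the smallest simplex they span is as large as possible. Following
Schmidt~\cite{Schmidt} and Zakharov~\cite{Zakharov} we also allow hulls of
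$k>d$ points, and put
\[
 H_{n,k}(K)=\max_{p_1,\dots,p_n\in K}\ \min_{|S|=k}\
 \frac{\vol\conv\{p_i:i\in S\}}{\vol K},
 \qquad h_{n,k}(K)=H_{n,k}(K)^{1/d}.
\]
Both quantities are affine invariants of $K$. The original problem is $k=d+1$,
and in that case we drop the index $k$.

Exact results have been obtained one domain at a time. Sudermann-Merx treats
the square and the triangle by separate computations, each resting on its own
boundary structure~\cite{SMsquare,SMtriangle}. Asymptotic results fix $d$ and
let $n\to\infty$, and then the domain disappears into the constants. Neither
approach says how much the domain can matter or which domain is best.

Here we take up these questions for growing $d$. Let $\T_d$ be the unit simplex
in $\R^d$, so that $\T_2$ is the domain of~\cite{SMtriangle}, and write
\[
 \ell(t)=1+\log(t/d).
\]
Throughout, $c$ and $C$ are positive absolute constants whose values may change
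from one occurrence to the next.

\begin{theorem}\label{thm:main}
Let $2\le d<k\le n\le e^d$ and put $\eta=\exp\bigl(-3\ell(n)/(k-d)\bigr)$.
\begin{enumerate}
\item[(a)] Every convex body $K\subset\R^d$ satisfies
 $h_{n,k}(K)\le C\sqrt{\ell(k)/\ell(n)}$.
\item[(b)] The simplex satisfies
 $h_{n,k}(\T_d)\ge c\,\eta\sqrt{\ell(k)/\ell(n)}$.
\item[(c)] Every convex body $K\subset\R^d$ satisfies
 $h_{n,k}(K)\ge c\,\eta\sqrt{\ell(k)/d}$, and the ball and the cube satisfy
 $h_{n,k}\le C\sqrt{\ell(k)/d}$.
\end{enumerate}
\end{theorem}

The main results are (a) and (b). Part (c) follows established lines and
completes the comparison. If $k-d\ge\ell(n)$ then $\eta\ge e^{-3}$, and all the
bounds are sharp up to the constants. For $k=d+1$, part (a) reads
\begin{equation}\label{eq:simplices}
 H_n(K)\le\Bigl(\frac{C}{\sqrt{1+\log(n/d)}}\Bigr)^{d}.
\end{equation}
Our structural result (Proposition~\ref{prop:cover}) is a covering of any
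symmetric convex body by ellipsoids of small volume, and it gives (a). The
configurations for (b) come from a sparse random model
(Section~\ref{sec:model}). Section~\ref{sec:results} completes the proof and
discusses earlier work. Section~\ref{sec:simplices} then determines the order
of $h_n(K)$ for \emph{every} convex body when $n=O(d)$.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Volumes, determinants and densities}
Put $D=d+1$. Barycentric coordinates identify $\T_d$ with the set of
nonnegative vectors in $\R^D$ of coordinate sum $1$. The simplex spanned by $D$
such vectors takes up the fraction $|\det(x_1,\dots,x_D)|$ of $\T_d$.

We write $|x|$ for the Euclidean norm, $\pi_F$ for the orthogonal projection
onto a linear subspace $F$, and $\omega_r$ for the volume of the unit ball in
$\R^r$. Recall that $\omega_r\le(2\pi e/r)^{r/2}\le(5/\sqrt r)^r$. A bounded
random vector $Y\in\R^r$ with density at most $M$ has entropy at least
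$-\log M$. Gaussians maximize entropy for a given covariance, so
\begin{equation}\label{eq:entropy}
 (\det\Cov Y)^{1/2}\ge(2\pi e)^{-r/2}M^{-1}.
\end{equation}

Call a random vector $Y$ in an $r$-dimensional Euclidean space
\emph{$b$-spread} if it has a density bounded by $b^r/\omega_r$. A density
bounded by $M^r$ thus makes $Y$ $(5M/\sqrt r)$-spread. A $b$-spread vector has
$\PP(|Y|\le t)\le(bt)^r$, and integrating this tail gives
\begin{equation}\label{eq:negative}
 \E|Y|^{-q}\le\frac{r}{r-q}\,b^q\le4b^q\qquad(0<q\le3r/4).
\end{equation}

\subsection{Covering structure}

\begin{proposition}[Covering by ellipsoids]\label{prop:cover}
Let $B\subset\R^d$ be an origin-symmetric convex body and let $1\le s\le d$.
There is a random ellipsoid $\cE$, centred at the origin, such that always
\[
 \vol\cE\le\bigl(C\sqrt{d/s}\bigr)^d\vol B,
\]
and $\PP(x\in\cE)\ge\tfrac12e^{-s}$ for every $x\in B$.
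\end{proposition}

\noindent
This proposition and its corollary use three classical facts.
\textbf{(P)}~The polar $B^\circ$ of a symmetric convex body satisfies
$\vol B\cdot\vol B^\circ\ge(c/d)^d$~\cite{BM}.
\textbf{(D)}~Every convex body satisfies $\vol(K-K)\le4^d\vol K$~\cite{RS}.
\textbf{(H)}~The hull of $k>d$ points in an ellipsoid $\cE$ has volume at most
$(C\sqrt{\ell(k)/d})^d\vol\cE$~\cite{BF,CP,Gluskin}.

The ellipsoids will come from the covariance matrices of exponentially tilted
uniform measures, a device we take from Klartag~\cite{Klartag}.

\begin{proof}
Let $\|\cdot\|$ be the norm with unit ball $B$. For $z\in\R^d$ let $\mu_z$ be
the probability measure on $B^\circ$ with density proportional to
$e^{\langle z,y\rangle}$. Its covariance matrix $\Gamma(z)$ is positive definite
and continuous in $z$. Put
\[
 \cE_z=\{x\in\R^d:\langle\Gamma(z)x,x\rangle\le8/s\}.
\]

\emph{Step 1: $\cE_z$ is small whenever $\|z\|\le5d$.} By symmetry and Jensen's
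inequality, $\int_{B^\circ}e^{\langle z,y\rangle}dy\ge\vol B^\circ$. Also
$\langle z,y\rangle\le\|z\|$ on $B^\circ$, so the density of $\mu_z$ is at most
$e^{5d}/\vol B^\circ$. By \eqref{eq:entropy} and (P),
\[
 \vol\cE_z=\frac{\omega_d\,(8/s)^{d/2}}{(\det\Gamma(z))^{1/2}}
 \le\Bigl(\frac{C}{\sqrt{ds}}\Bigr)^d\frac1{\vol B^\circ}
 \le\bigl(C\sqrt{d/s}\bigr)^d\vol B.
\]

\emph{Step 2: tilting in the direction $x$ captures $x$.} Fix $x\in B$ and
$z\in\R^d$. The function
\[
 t\longmapsto\int\langle x,y\rangle\,d\mu_{z+tx}(y)
\]
takes its values in $[-1,1]$. Its derivative is the variance
$\langle\Gamma(z+tx)x,x\rangle\ge0$, which therefore has average at most $2/s$
over $t\in[0,s]$. If $T$ is uniform on $[0,s]$, Markov's inequality gives
$\PP(x\notin\cE_{z+Tx})\le\frac14$.

\emph{Step 3: one random tilt serves every $x$.} Let $Z$ be independent of $T$,
with density $f$ proportional to $e^{-\|z\|}$. Then $\|Z\|$ has density
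proportional to $u^{d-1}e^{-u}$, so $\E\|Z\|=d$ and $\PP(\|Z\|>4d)\le\frac14$.
For $x\in B$ put
\[
 G_x=\{z:\|z\|\le5d,\ x\in\cE_z\}.
\]
As $\|Tx\|\le d$, Step~2 yields $\PP(Z+Tx\in G_x)\ge\frac12$. By the triangle
inequality $f(z-tx)\le e^sf(z)$ for $0\le t\le s$, so the density of $Z+Tx$ is
at most $e^sf$. Hence $\PP(Z\in G_x)\ge\frac12e^{-s}$. Take $\cE=\cE_Z$ if
$\|Z\|\le5d$, and $\cE=\cE_0$ otherwise.
\end{proof}

\begin{remark}[The closest earlier covering]\label{rem:pisier}
The volume bound has the order of John's ellipsoid at $s=1$ and of Milman's
$M$-ellipsoid at $s=d$. In between, Pisier's regular $M$-position~\cite{Pisier}
covers $B$ by $e^s$ translates of a single ellipsoid, with $\sqrt{d/s}$
multiplied by a power of $\log(ed/s)$. With that loss \eqref{eq:simplices} would
be trivial for $n=d^{1+o(1)}$. Letting the shape of the ellipsoid vary removes it.

Koldobsky, Paouris and Zymonopoulou~\cite{KPZ} passed from Pisier's translates
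to centred ellipsoids in order to enclose $B$ in a generalized $s$-intersection
body, for integer $s<d$, again with a logarithmic loss.
Proposition~\ref{prop:cover} removes this loss too. Indeed, the star body with
radial function $(2e^s\,\E\rho_{\cE}^{\,s})^{1/s}$ contains $B$ and is of this
type~\cite{GZ}. By Minkowski's inequality in $L^{d/s}$ of the sphere, its volume
is at most $(C\sqrt{d/s})^d\vol B$.
\end{remark}

\begin{corollary}[The upper bound]\label{cor:upper}
Theorem~\ref{thm:main}(a) holds.
\end{corollary}

\begin{proof}
Since $h_{n,k}\le1$, we may assume $\ell(n)>4\ell(k)>4$. Then
\[
 s:=\log\frac n{2k}=\ell(n)-\ell(k)-\log2
\]
satisfies $1\le\ell(n)/2\le s\le d$. Translate $K$ so that $0\in K$, and apply
Proposition~\ref{prop:cover} to $B=K-K\supseteq K$. Of any $n$ points of $K$,
the ellipsoid contains on average at least $\frac12ne^{-s}=k$. So some outcome
contains $k$ of them. By (H) and (D) their hull has volume at most
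$(C\sqrt{\ell(k)/s})^d\vol K$.
\end{proof}

\section{The Random Model}
\label{sec:model}
Fix an integer $1\le m\le d$ and put $\theta=m/3$. We construct configurations
in which any $d+m$ points include the vertices of a large simplex. Since
$\theta\ge\frac13$, a constant factor can always be absorbed into $C^\theta$.

\subsection{From projections to determinants}
For vectors $y_1,\dots,y_j$ in an $r$-dimensional Euclidean space put
\[
 g(y_1,\dots,y_j)=\det\Bigl(\sum_i y_iy_i^{\mathsf T}\Bigr)^{1/2}.
\]
By the Cauchy--Binet formula, $g^2$ is the sum of the squared determinants of
all $r$-element subfamilies. The next lemma uses the greedy deletion familiar
from column subset selection~\cite{HM}.

\begin{lemma}[Spare vectors]\label{lem:spare}
If $Y_1,\dots,Y_{2m-1}\in\R^m$ are independent and $b$-spread, then
$\E\,g(Y_1,\dots,Y_{2m-1})^{-\theta}\le(Cb)^{m\theta}$.
\end{lemma}

\begin{proof}
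By scaling we may take $b=1$. It suffices to show that
\begin{equation}\label{eq:sparetail}
 \PP(g\le\varepsilon)\le8^{m^2}\varepsilon^{m/2}\qquad(0<\varepsilon\le1),
\end{equation}
because then $\E g^{-\theta}\le1+8^{m^2}\int_1^\infty u^{-3/2}du\le C^{m\theta}$.
For $m=1$ we have $\PP(g\le\varepsilon)\le\varepsilon$, so let $m\ge2$.

Almost surely any $m$ of the vectors are linearly independent. Write
$S_I=\sum_{i\in I}Y_iY_i^{\mathsf T}$. If $|I|=j>m$, Cauchy--Binet gives
$\sum_{i\in I}\det S_{I\setminus i}=(j-m)\det S_I$. So some $i\in I$ has
\[
 1+\langle S_{I\setminus i}^{-1}Y_i,Y_i\rangle
 =\frac{\det S_I}{\det S_{I\setminus i}}\le\frac j{j-m}.
\]
Suppose $g\le\varepsilon$, and delete such indices one at a time. This gives an
ordering of the vectors in which, with $S_j=S_{\{1,\dots,j\}}$,
\[
 \det S_{j-1}\le\varepsilon^2\quad\text{and}\quad
 \langle S_{j-1}^{-1}Y_j,Y_j\rangle\le\frac j{j-m}
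 \qquad(m<j\le2m-1).
\]
For a fixed ordering, the $j$-th pair of conditions confines $Y_j$ to an
ellipsoid that is determined by its predecessors and has volume at most
$\omega_m(j/(j-m))^{m/2}\varepsilon$. All the conditions therefore hold with
probability at most
\[
 \prod_{j=m+1}^{2m-1}\Bigl(\frac j{j-m}\Bigr)^{m/2}\varepsilon
 =\binom{2m-1}{m}^{m/2}\varepsilon^{m-1}\le2^{m^2}\varepsilon^{m/2}.
\]
There are $(2m-1)!\le4^{m^2}$ orderings, which proves \eqref{eq:sparetail}.
\end{proof}

Given $A>0$, put $b_r=A(D/r)^3$. Call a random vector $X\in\R^D$ with a density
\emph{$A$-regular} if
\begin{enumerate}
\item[(i)] $\E|\pi_FX|^{-\theta}\le b_r^\theta$ for every subspace $F$ of
 dimension $r\ge m$, and
\item[(ii)] $\pi_FX$ is $b_m$-spread for every subspace $F$ of dimension $m$.
\end{enumerate}

\begin{proposition}[All subsets at once]\label{prop:select}
Let $X$ be $A$-regular, let $\Omega\subseteq\R^D$ satisfy
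$\PP(X\in\Omega)\ge\frac12$, and let $d+m\le n\le e^d$. Then there are $n$
vectors in $\Omega$ such that any $d+m$ of them include $D$ vectors whose
determinant has modulus at least
\[
 (c/A)^D\,e^{-3d\,\ell(n)/m}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: a single subset.} Put $k_0=d+m=(D-m)+(2m-1)$, and let
$X_1,\dots,X_{k_0}$ be independent copies of $X$. For $i\le D-m+1$ let $F_i$ be
the orthogonal complement of $X_1,\dots,X_{i-1}$. Almost surely
$\dim F_i=D-i+1$, and in particular $F=F_{D-m+1}$ has dimension $m$. Keeping
only those determinants that use all of $X_1,\dots,X_{D-m}$, we get
\[
 g(X_1,\dots,X_{k_0})\ge g(\pi_FX_{D-m+1},\dots,\pi_FX_{k_0})
 \prod_{i=1}^{D-m}|\pi_{F_i}X_i|,
\]
where the second $g$ is computed in $F$. Integrate out the last $2m-1$ vectors
by (ii) and Lemma~\ref{lem:spare}, and then $X_{D-m},\dots,X_1$ in turn by (i).
As $b_m\le b_r$ for $r\le m$, and $\prod_{r=1}^D(D/r)\le e^D$, this gives
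\[
 \E\,g(X_1,\dots,X_{k_0})^{-\theta}
 \le(Cb_m)^{m\theta}\prod_{r=m+1}^Db_r^\theta\le(CA)^{D\theta}.
\]

\emph{Step 2: summing over subsets.} Draw $n$ independent copies of $X$, each
conditioned to lie in $\Omega$. The conditioning multiplies the last bound by
at most $2^{k_0}$, and there are $\binom n{k_0}\le e^{k_0\ell(n)}$ subsets of
size $k_0$. For some outcome the sum of $g^{-\theta}$ over these subsets is at
most its expectation. Then every subset has
\[
 g\ge(CA)^{-D}\bigl(2e^{\ell(n)}\bigr)^{-k_0/\theta}
 \ge(c/A)^De^{-3d\,\ell(n)/m},
\]
because $k_0/\theta=3d/m+3\le3D$ and $\ell(n)\le D$. Finally, $g^2$ is a sum of
at most $4^D$ squared determinants, so one of them has modulus at least $2^{-D}g$.
\end{proof}

\subsection{A sparse vector in layers}
Uniform points of $\T_d$ are of no use for Theorem~\ref{thm:main}(b). Their
barycentric vectors have length about $d^{-1/2}$, so by Hadamard's inequality
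they typically span simplices of relative volume at most $(C/\sqrt d)^d$. Sparse
vectors are longer, but many sets of them are linearly dependent. We therefore
add up layers of increasing density and decreasing mass. The design is
suggested by the irregular degree distributions used for erasure
codes~\cite{LMSS}.

Put $q_j=4^j\theta/D$, and let $J$ be the largest index with $q_J\le\frac12$.
Then $J\ge0$ and $q_J>\frac18$. Let $\xi_j\in\{0,1\}^D$ have independent
coordinates of mean $q_j$, and let $U$ be uniform on $[0,1]^D$, all these
vectors being independent. Define
\begin{equation}\label{eq:model}
 X=\frac UD+\sum_{j=0}^J\frac{\xi_j}{8^j\theta}.
\end{equation}
This vector is nonnegative, and its expected coordinate sum is
$\frac12+\sum_{j\le J}2^{-j}\le\frac52$.

\begin{proposition}[No projection is small]\label{prop:layers}
The vector \eqref{eq:model} is $C\sqrt m$-regular.
\end{proposition}

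\noindent
We need two further facts.
\textbf{(C)}~Every affine section of codimension $r$ of a unit cube has volume
at most $2^{r/2}$~\cite{Ball}.
\textbf{(T)}~If $\xi\in[0,1]^D$ has independent coordinates, $\varphi$ is
convex and $1$-Lipschitz, and $M$ is a median of $\varphi(\xi)$, then
$\PP(|\varphi(\xi)-M|\ge t)\le4e^{-t^2/4}$~\cite{Talagrand}.
We apply (T) as in the distance lemma of Tao and Vu~\cite{TV}.

\begin{proof}
Fix a subspace $F$ of dimension $r\ge m$, and put $\rho=r/D$ and $R=|\pi_FX|$.

\emph{Step 1: the dense layer.} By (C), $\pi_FU/D$ has density at most
$(\sqrt2D)^r$. Adding an independent vector does not raise this bound, so
$\pi_FX$ is $(8D/\sqrt r)$-spread. For $r=m$ this gives (ii), since
$8D/\sqrt m=8\sqrt m\,(D/m)$. As $2\theta\le3r/4$, it also gives, by
\eqref{eq:negative},
\begin{equation}\label{eq:dense}
 \E R^{-2\theta}\le4\,(8\sqrt r/\rho)^{2\theta}.
\end{equation}

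\emph{Step 2: one sparse layer.} Fix $j\le J$ and condition on $U$ and on all
the other layers. Then $8^j\theta R=\varphi(\xi_j)$, where
$\varphi(\xi)=|a+\pi_F\xi|$ for a fixed $a\in F$. Put
$\tau=q_jr=4^j\theta\rho$. We have
\[
 \E\varphi(\xi_j)^2\ge\operatorname{tr}\Cov(\pi_F\xi_j)=q_j(1-q_j)r\ge\tau/2.
\]
By (T), $\E(\varphi(\xi_j)-M)^2\le16$, so $M\ge\sqrt{\tau/2}-4$. For
$\tau\ge400$ this is at least $\sqrt\tau/2$, and (T) gives
$\PP(\varphi(\xi_j)\le\sqrt\tau/4)\le4e^{-\tau/64}$. For $\tau<400$ the same
bound is trivial with a larger constant in place of $4$. Thus
\begin{equation}\label{eq:layer}
 \PP(R\le t_j)\le C\exp(-4^j\theta\rho/64),
 \qquad t_j:=4^{-j-1}\sqrt{\rho/\theta}.
\end{equation}

\emph{Step 3: summing the layers.} Splitting at the thresholds $t_j$ gives
\[
 \E R^{-\theta}\le t_0^{-\theta}+\sum_{j<J}t_{j+1}^{-\theta}\,\PP(R\le t_j)
 +\E\bigl[R^{-\theta}\mathbf 1_{R\le t_J}\bigr].
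\]
The first term is $(4\sqrt{\theta/\rho})^\theta$. By \eqref{eq:layer} and
$e^{-u}\le u^{-2}$, the $j$-th term of the sum is at most
\[
 C\bigl(16\sqrt{\theta/\rho}\;4^je^{-4^j\rho/64}\bigr)^\theta
 \le\bigl(C\sqrt\theta\,\rho^{-5/2}\bigr)^\theta\,4^{-j\theta},
\]
and $\sum_j4^{-j\theta}<3$. For the last term note that
$4^J\theta\rho=q_Jr>r/8$. By Cauchy--Schwarz, \eqref{eq:dense} and
\eqref{eq:layer}, that term is at most
\[
 C(8/\rho)^\theta\,r^{\theta/2}e^{-r/1024}\le(C\sqrt\theta/\rho)^\theta,
\]
where we used $u\le e^u$ with $u=r/(512\theta)$. Altogether
$\E R^{-\theta}\le(C\sqrt m\,\rho^{-3})^\theta$, which is (i).
\end{proof}

\section{Best and Worst Domains}
\label{sec:results}
We now prove the rest of Theorem~\ref{thm:main}. Part (c), and only that part,
uses the slicing theorem of Klartag and Lehec~\cite{KL}, in its equivalent form
for measures~\cite{Klartag}.
\textbf{(S)}~A log-concave random vector in $\R^r$ with identity covariance has
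density at most $C^r$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
In the first two steps let $1\le m\le d$ and $d+m\le n\le e^d$.

\emph{Step 1: hulls of $d+m$ points in the simplex.} Let $\Omega$ be the set of
nonzero nonnegative vectors of coordinate sum at most $5$. By Markov's
inequality the vector \eqref{eq:model} lies in $\Omega$ with probability at
least $\frac12$. Apply Propositions~\ref{prop:select} and~\ref{prop:layers}, and
divide each of the $n$ vectors by its coordinate sum. This gives points of
$\T_d$ and multiplies every determinant by at least $5^{-D}$. Taking $d$-th
roots, and using $m^{1/d}\le2$, we obtain
\begin{equation}\label{eq:simplexlower}
 h_{n,d+m}(\T_d)\ge c\,m^{-1/2}e^{-3\ell(n)/m}.
\end{equation}

\emph{Step 2: hulls of $d+m$ points in any body.} Let $W$ be uniform on the cone
\[
 Q=\{t(p,1):p\in K,\ 0<t\le1\}\subset\R^D,\qquad\vol Q=\vol K/D,
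\]
and put $\Gamma=\Cov W$ and $X=\Gamma^{-1/2}W$. Every $r$-dimensional
projection of $X$ is log-concave with identity covariance, hence
$(C/\sqrt r)$-spread by (S). By \eqref{eq:negative}, $X$ is
$(C/\sqrt D)$-regular. Apply Proposition~\ref{prop:select} with
$\Omega=\Gamma^{-1/2}Q$, and map the $n$ vectors back to vectors
$t_i(p_i,1)\in Q$. By \eqref{eq:entropy} this multiplies the determinants by
$(\det\Gamma)^{1/2}\ge c^D\vol K$. Since $t_i\le1$, the determinant of $D$ of
these vectors has modulus at most $d!$ times the volume of the simplex on the
corresponding points $p_i$. As $d!\le d^d$,
\begin{equation}\label{eq:generallower}
 h_{n,d+m}(K)\ge c\,d^{-1/2}e^{-3\ell(n)/m}.
\end{equation}

\emph{Step 3: larger hulls.} Choose $m=\min\{k-d,\lfloor\ell(n)\rfloor\}$.
Since $1<\ell(n)<d+1$, we have $1\le m\le d$. Moreover $m\le\ell(n)$ and
$e^{-3\ell(n)/m}\ge e^{-6}\eta$.

Take a configuration attaining $H_{n,d+m}(K)>0$, and let $K'$ be the hull of
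any $k$ of its points. Then $K'$ is a convex body, so the upper bound applies
to it. By Corollary~\ref{cor:upper} and $\ell(d+m)\le2$, some $d+m$ of these
$k$ points have a hull of volume at most $(C/\sqrt{\ell(k)})^d\vol K'$. That
volume is also at least $H_{n,d+m}(K)\vol K$. This bounds $\vol K'$ from below,
and hence
\[
 h_{n,k}(K)\ge c\sqrt{\ell(k)}\;h_{n,d+m}(K).
\]
With \eqref{eq:simplexlower} this proves (b), and with \eqref{eq:generallower}
it proves the lower bound in (c).

\emph{Step 4: the ball and the cube.} For the ball the upper bound in (c) is
(H). The cube $[-1,1]^d$ lies in a ball of volume $\omega_dd^{d/2}\le5^d$, so
(H) covers it as well.
\end{proof}

Table~\ref{tab:summary} collects the cases in which the bounds match. In its
first four rows the best and the worst domain differ by a factor of order
$\sqrt{d/\ell(n)}$. So on the scale of $h_{n,k}$ the domain matters until the
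number of points is exponential in the dimension. The supremum over $K$ is the
analogue of the planar \emph{convex variant}~\cite{SMS}, in which the domain is
the hull of the points.

\begin{table}[t]
\caption{The order of $h_{n,k}$ for $2\le d<k\le n\le e^d$. The implied
constants are absolute, except in the last row (Corollary~\ref{cor:linear}),
where they depend on $\lambda$.}
\label{tab:summary}
\centering\medskip
\begin{tabular}{lll}
\toprule
Domain & Range & Order of $h_{n,k}$\\
\midrule
supremum over all $K$ & $k-d\ge\ell(n)$ & $\sqrt{\ell(k)/\ell(n)}$\\
simplex & $k-d\ge\ell(n)$ & $\sqrt{\ell(k)/\ell(n)}$\\
ball, cube & $k-d\ge\ell(n)$ & $\sqrt{\ell(k)/d}$\\
infimum over all $K$ & $k-d\ge\ell(n)$ & $\sqrt{\ell(k)/d}$\\
any $K$ & $k=d+1$, $n\le\lambda d$ & $h_{d+1}(K)$\\
\bottomrule
\end{tabular}
\end{table}

The earlier asymptotic bounds concern fixed dimension. In the plane the optimum
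is at most $n^{-7/6+o(1)}$~\cite{CPZ}, and a recent preprint gives a lower bound
of order $n^{-2+c}$~\cite{OpenAI}. In $\R^d$, Barequet~\cite{Barequet} and
Lefmann~\cite{Lefmann} proved lower bounds of order $n^{-d}$ and $n^{-d}\log n$.
Zakharov~\cite{Zakharov} proved the upper bound $C_d\,n^{-\log d+6}$, along
with bounds for hulls of $k$ points. Theorem~\ref{thm:main} does not improve
these results for fixed $d$. In the other direction, when $n$ is polynomial in
$d$ the factor $n^{-\log d}$ is only $\exp(-O(\log^2d))$, whereas
\eqref{eq:simplices} is superexponentially small in $d$ as soon as
$n/d\to\infty$. The nearest precursor of (a) that we know is the covering of
Remark~\ref{rem:pisier}. The lower bound in (c) is close to the small-ball
estimates of Paouris and Pivovarov for random polytopes~\cite{PP}. We know of
no earlier form of (b).

\subsection{The case \texorpdfstring{$k=d+1$}{k=d+1}}
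\label{sec:simplices}
Exact optima do not transfer between domains, but for $n=O(d)$ the order of
$h_n$ does. Note that $H_{d+1}(K)$ is the relative volume of the largest
simplex in $K$.

\begin{corollary}[Every convex body]\label{cor:linear}
For $2\le d<n\le e^d$ and every convex body $K\subset\R^d$,
\[
 c\,(d/n)^3\,h_{d+1}(K)\le h_n(K)\le h_{d+1}(K).
\]
\end{corollary}

\begin{proof}
The upper bound is immediate. Taking $m=1$ in \eqref{eq:simplexlower} gives
$h_n(\T_d)\ge c(d/n)^3$. Mapping $\T_d$ affinely onto a largest simplex in $K$
gives $H_n(K)\ge H_n(\T_d)\,H_{d+1}(K)$.
\end{proof}

For example, for large $d$ a simplex contains $100d$ points such that
\emph{every} $d+1$ of them span at least a fraction $c^d$ of its volume. In a
ball or a cube, no simplex at all takes up more than the fraction
$(C/\sqrt d)^d$.

\begin{remark}[Where the optimal points lie]
In every optimal configuration for $H_n(\T_d)$, all but at most $d$ points have
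a barycentric coordinate of size at least $h_n(\T_d)^2\ge c(d/n)^6$. Otherwise
$D$ of the points would satisfy $|x|^2\le\max_ix_i<h_n(\T_d)^2$. By Hadamard's
inequality their determinant would then have modulus below
$h_n(\T_d)^D\le H_n(\T_d)$. So for $n=O(d)$ these points put a constant weight
on a single vertex, while a typical point of $\T_d$ has all its coordinates
$O(\log d/d)$.
\end{remark}

\section{Conclusion and Outlook}
\label{sec:conclusion}
For $n\le e^d$ we have bounded the Heilbronn optimum in every convex body, with
constants independent of the dimension. For hulls of at least $d+\ell(n)$
points the bound is sharp up to a factor $C^d$ and, to that precision, the
simplex attains it. For simplices and $n=O(d)$ the optimum is determined up to
a factor $e^{O(d)}$ in every convex body. The main tool is the covering of
Proposition~\ref{prop:cover}, which gives the upper bound and also carries the
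lower bounds from small hulls to large ones.

The case $k=d+1$ with $n/d\to\infty$ remains open. There we have only
\[
 c\,(d/n)^3\le h_n(\T_d)\le\frac{C}{\sqrt{1+\log(n/d)}}.
\]
By Theorem~\ref{thm:main}(b), an argument that improves the order of the upper
bound must distinguish $d+1$ points from $d+\lceil\ell(n)\rceil$ points. It
would also be interesting to know whether $h_{2d}(\T_d)$ converges as
$d\to\infty$, and to what value.

\end{document}
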